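\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\Rank}{\operatorname{rank}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\begin{document}
\title{Affine LPV systems: the number of states needed for realizations without poles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The input-output map of a discrete-time affine LPV system has a realization of the least possible dimension $r$ whose matrices are rational in the shifted scheduling signal. This realization may have poles at admissible signals, while affine realizations may need exponentially many states. We bound the number of states needed to avoid poles.
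Let $\ell\le r$ be the lag of the map. We construct a time-periodic realization with at most $48\ell r$ states whose matrices are polynomials in finitely many past and future scheduling values, and a time-invariant one with at most $384\ell^2r$ states. Neither bound depends on the number of inputs, outputs or scheduling parameters. We also give causal versions, whose size depends on the number of inputs.
Conversely, for every $\ell\ge2$ we give a system with many inputs and outputs for which every realization with smooth matrices has at least $\frac34\sqrt{\ell}\,r$ states, although $3r$ states suffice with continuous matrices.
Thus the worst-case price of removing poles is a factor which lies between two powers of the lag. The exact exponent is left open.
\end{abstract}

\section{Introduction}
This paper studies how many states of a discrete-time affine linear parameter-varying system (\emph{abbreviated by ALPV}) can be saved by letting the matrices depend on neighboring values of the scheduling signal.

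Two realization theories apply to the input-output map of an ALPV. The theory of \cite{PMT12,PTM17} keeps the dependence static and affine. Its realizations are defined for every scheduling signal, but they can be very large. The theory of \cite{Toth} allows meromorphic dependence on time shifts of the signal. It attains the least possible dimension, which we call the \emph{order} $r$, but its matrices may have poles. We address the following questions.
\begin{itemize}
\item Can the poles be removed without returning to the dimension of the affine realization?
\item Is a fixed multiple of $r$ always enough?
\item Does the answer depend on the regularity of the matrices?
\end{itemize}
The answers involve the \emph{lag} $\ell\le r$, which is the number of past inputs and future outputs needed to reveal the order. We assume that the scheduling set has non-empty interior, possibly after fixing one coordinate to be $1$. We prove the following.
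\begin{itemize}
\item Every map realized by an ALPV has a realization with polynomial matrices and at most $48\ell r$ states. The matrices use finitely many past and future scheduling values and are periodic in time. There is also a time-invariant realization of this kind with at most $384\ell^2r$ states. On a compact scheduling set, both inherit exponential stability from a minimal ALPV.

\item Future scheduling values can be avoided by storing inputs. In particular, suppose that a single-input single-output ALPV with an open set of $D$-dimensional scheduling values satisfies an input-output equation of order $n$. Then it has a causal periodic realization with $2n^2+5n$ states and polynomial matrices, and one with $(2D+6)n$ states and continuous matrices. Static realizations can require a number of states exponential in $n$.

\item No fixed multiple of $r$ suffices. For every $\ell\ge2$ there is an ALPV, with many inputs and outputs, all of whose smooth realizations have at least $\frac34\sqrt{\ell}\,r$ states. This holds even if arbitrary time variation and arbitrarily long finite windows of scheduling values are allowed. With one scalar scheduling parameter we obtain $\frac12\ell^{1/4}r$ for infinitely many $\ell$. The same systems have continuous realizations with $3r$ states.
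\end{itemize}
The upper and lower bounds do not match. Moreover, we prove no superlinear lower bound for a bounded number of inputs.

\textbf{Motivation and novelty}
A model with poles cannot be simulated along every admissible signal, and its matrices admit no uniform bound. Hence $r$ need not be the size of a usable model. It was observed in \cite{PMT12} that richer scheduling dependence might remove states, and \cite{PTM23} describes a tradeoff between dimension and type of dependence. As far as we know, this tradeoff has not been quantified for realizations without poles. Our results show that poles save at most a factor polynomial in the lag, whereas insisting on static dependence can cost an exponential factor. They also show that there is an obstruction which affects smooth matrices but not continuous ones.

\textbf{Relationship with existing work}
We rely on \cite{PMT12} for the characterization of minimal ALPVs and for the equivalence between ALPVs and input-output equations. In \cite{PTM23} it is shown that meromorphic dependence saves no states when the scheduling set is convex and the state matrix is invertible on it. Our results concern the remaining, singular case. Conversions of special input-output models to static state-space form are given in \cite{TAW}. For time-invariant systems over rings, it is classical that the least dimension of a realization can exceed the rank of the Hankel-matrix \cite{RS}.

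The upper bounds use two known factorization results. The first is an argument of Efremenko, Garg, Oliveira and Wigderson \cite{EGOW}, which is a form of Strassen's elimination of divisions \cite{Strassen}. The second is an embedding theorem of Robert and Tikuisis \cite{RT}. Neither applies directly to a recursive system, since its impulse response has unbounded degree and involves unboundedly many variables. We reduce the problem to finitely many matrices of degree $O(\ell)$ and rank at most $r$. The dyadic partition used for this is familiar from hierarchical matrices \cite{Hackbusch}.

The lower bound starts from exterior multiplication matrices. Derksen and Makam \cite{DM} used these to show that the ratio of non-commutative to commutative rank can approach $2$. Factorizations of matrices of multilinear forms into \emph{multilinear} factors are studied in \cite{EGOW,MZ}. Here the factors are arbitrary smooth functions, and the bound has to add up over time-shifted copies of a matrix. To achieve this, we substitute commuting nilpotent matrices for the scheduling values. We then apply an inequality which underlies Watanabe's bound on the Dilworth number \cite{Watanabe}, together with the commutator proof of Sperner's theorem \cite{Proctor}.

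\textbf{Outline}
In \S\ref{sect:def} we define dynamic realizations, the order and the lag. In \S\ref{sect:fact} we relate the order to factorizations of the transition matrix. The realizations are constructed in \S\ref{sect:upper}, and the lower bound is proved in \S\ref{sect:lower}. The proofs of the lemmas are in the appendix.

\textbf{Notation}
Intervals of time, such as $[a,b)$, consist of integers. The \emph{width} of a factorization $M=UV$ is the number of columns of $U$. We write $\otimes$ for the Kronecker product and $\|\cdot\|$ for the spectral norm.

\section{Discrete-time LPV systems}
\label{sect:def}
An ALPV with $m$ inputs and $n_y$ outputs is a system
\begin{equation}
\label{eq:alpv}
\Sigma\left\{
\begin{array}{rcl}
\xi(t+1)&=&A(p(t))\xi(t)+B(p(t))u(t)\\
y(t)&=&C(p(t))\xi(t),
\end{array}\right.
\end{equation}
where $\xi(t)\in\R^N$, $p(t)\in\PP\subseteq\R^D$ and $A(p)=\sum_{q=1}^Dp_qA_q$, and likewise for $B$ and $C$. Affine dependence is obtained by fixing $p_1=1$. The input-output map $f$ of $\Sigma$ is its response from the zero state.

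\begin{Assumption}
The set $\PP$ has non-empty interior in $\R^D$ or in the hyperplane $\{p_1=1\}$. The map $f$ is not zero, and $\Sigma$ is a minimal ALPV realization of $f$.
\end{Assumption}

By \cite[Theorems 2 and 3]{PMT12}, minimality means that the columns of the products $A_{q_j}\cdots A_{q_1}B_{q_0}$, $j\ge0$, span $\R^N$, and so do the rows of the products $C_{q_0}A_{q_1}\cdots A_{q_j}$.

We let time range over $\Z$, and we consider inputs and states which vanish in the distant past. Put $\Phi(t,k)=A(p(t-1))\cdots A(p(k))$, with $\Phi(k,k)=I$. Then $y(t)=\sum_{k<t}h(t,k)u(k)$, where
\[
h(t,k)=C(p(t))\Phi(t,k+1)B(p(k)).
\]
The impulse response $h(t,k)$ is linear in each of $p(k),\ldots,p(t)$, so it is determined by $f$ as a polynomial. Denote by $\sigma$ the substitution $p(s)\mapsto p(s+1)$, $s\in\Z$. Then $\sigma h(t,k)=h(t+1,k+1)$.

\begin{Definition}[Dynamic realization]
\label{def:real}
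A \emph{dynamic realization} of $f$ of dimension $c$ is a system
\[
x(t+1)=\bA_tx(t)+\bB_tu(t),\qquad y(t)=\bC_tx(t),
\]
with $x(t)\in\R^c$, such that the following holds. For each $t$, the matrices $\bA_t,\bB_t,\bC_t$ are functions of finitely many of the $p(s)$, defined for all values in $\PP$, and
\begin{equation}
\label{eq:real}
h(t,k)=\bC_t\bA_{t-1}\cdots\bA_{k+1}\bB_k
\end{equation}
for all $t>k$ and all $p:\Z\to\PP$.
\end{Definition}

We call the realization \emph{polynomial}, \emph{of class $C^j$} or \emph{continuous} if its matrices are. It is \emph{causal} if the matrices at time $t$ involve only $p(s)$ with $s\le t$, and \emph{static} if they involve only $p(t)$. It is \emph{$T$-periodic} if $\bA_{t+T}=\sigma^T\bA_t$ for all $t$, and likewise for $\bB$ and $\bC$. It is \emph{time-invariant} if it is $1$-periodic. Thus running a periodic realization requires a counter modulo $T$. A realization is \emph{stable with rate} $\lambda\in(0,1)$ if $\|\bA_{t-1}\cdots\bA_k\|\le M\lambda^{t-k}$ for some $M$, all $t>k$ and all $p$.

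\begin{Definition}[Order and lag]
Let $\K$ be the field of real rational functions in the variables $p_q(s)$, $s\in\Z$. Define the block matrices
\[
\HH=[h(t,k)]_{t\ge0,\,k<0},\qquad
\HH_s=[h(t,k)]_{0\le t<s,\,-s\le k<0}.
\]
The \emph{order} $r$ of $f$ is the rank of $\HH$ over $\K$. The \emph{lag} $\ell$ of $f$ is the least $s$ with $\Rank\HH_s=r$.
\end{Definition}

The matrix $\HH$ differs from the Hankel-matrix of \cite{PMT12}. The latter lists the coefficients of the polynomials $h(t,k)$ and has rank $N$.

For $n_y=1$, recall from \cite{PMT12} that an \emph{input-output equation of order $n$} is an identity
\begin{equation}
\label{eq:io}
\sum_{j=0}^nQ_j\,y(t-j)+\sum_{j=1}^nS_j\,u(t-j)=0,
\end{equation}
where the $Q_j$ and the entries of the rows $S_j$ are fixed polynomials in $p(t-n),\ldots,p(t)$, and $Q_0\ne0$. The next lemma collects standard facts.

\begin{Lemma}
\label{lem:order}
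\begin{enumerate}
\item $1\le\ell\le r\le N$.
\item Every dynamic realization of $f$ has dimension at least $r$. If entries in $\K$ are allowed, then \eqref{eq:real} has a time-invariant solution of dimension $r$.
\item If $\PP$ is open, $n_y=1$ and $f$ satisfies \eqref{eq:io}, then $r\le n$.
\end{enumerate}
\end{Lemma}

\begin{Example}
\label{ex:static}
The single-input single-output map
\[
y(t)=\Big(\prod_{i=0}^{j-1}p(t-i)^Tp(t-j-i)\Big)\,u(t-2j+1)
\]
is realized by an ALPV and has $r=\ell=2j-1$. Its coefficient is the inner product of $p(t)\otimes\cdots\otimes p(t-j+1)$ and $p(t-j)\otimes\cdots\otimes p(t-2j+1)$. These vectors depend on disjoint variables, and each ranges over a spanning set of $\R^{D^j}$. In a static realization this pairing factors through $x(t-j+1)$. Hence every static realization has at least $D^j$ states.
\end{Example}

\section{Relationship between the order and the transition matrix}
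\label{sect:fact}
Although $N$ can be much larger than $r$, a long transition matrix of $\Sigma$ has rank at most $r$.

\begin{Lemma}
\label{lem:long}
If $L\ge2\ell$, then $\Phi(t+L,t)$ has rank at most $r$ over $\K$.
\end{Lemma}

In particular, $r=N$ unless $\det A(p)$ vanishes identically, in agreement with \cite{PTM23}. A factorization of width $r$ over $\K$ may have poles. The following two lemmas remove them by increasing the width. The first is essentially from \cite{EGOW}, and the second is a consequence of \cite{RT}.

\begin{Lemma}
\label{lem:poly}
A real polynomial matrix of degree at most $\delta$ and rank at most $\rho$ has a polynomial factorization of width at most $(\delta+1)\rho$.
\end{Lemma}

\begin{Lemma}
\label{lem:cont}
A continuous real matrix function on $\R^d$ whose rank is everywhere at most $\rho$ has a continuous real factorization of width at most $2\rho+d$.
\end{Lemma}

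We apply these lemmas to two kinds of matrices. The matrix $\HH_s$ has rank at most $r$ and degree at most $2s$, and it involves $2sD$ variables. For $L\ge2\ell$, the matrix $\Phi(L,0)$ has rank at most $r$ and degree at most $L$, and it involves $LD$ variables. Hence they have factorizations of widths $c_s$ and $c$ respectively, where
\begin{align}
c_s&\le3sr, & c&\le(L+1)r && \text{(polynomial)},\label{eq:wpoly}\\
c_s&\le2r+2sD, & c&\le2r+LD && \text{(continuous)}.\label{eq:wcont}
\end{align}
The factors involve only the variables of the factored matrix. Applying powers of $\sigma$ gives factorizations of all time shifts of these matrices.

\section{Realizations without poles}
\label{sect:upper}
We begin with realizations which may use future scheduling values.

\begin{Theorem}[Main result on existence]
\label{theo:upper}
Let $f$ have order $r$ and lag $\ell$. Then $f$ has
\begin{enumerate}
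\item a periodic polynomial realization of dimension at most $48\ell r$;
\item a time-invariant polynomial realization of dimension at most $384\ell^2r$;
\item a periodic continuous realization of dimension at most $2r(\log_2\ell+7)+36\ell D$.
\end{enumerate}
The periods are less than $8\ell$, and the matrices at time $t$ involve only $p(s)$ with $|s-t|<8\ell$. If $\PP$ is compact and $\Sigma$ is stable with rate $\lambda$, then so are these realizations.
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{theo:upper}]
Let $L$ be the power of two with $2\ell\le L<4\ell$. We call $[jL,(j+1)L)$ the $j$th block. A pair $k<t$ is \emph{near} if $k$ and $t$ lie in the same block or in adjacent blocks, and \emph{far} otherwise. We realize the two parts of $h$ separately and add the outputs.

\emph{Near pairs.} For a length $s$ and an offset $o$, consider the intervals
\begin{align*}
J_j&=[o+2js,\;o+(2j+1)s),\\
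I_j&=[o+(2j+1)s,\;o+(2j+2)s),\qquad j\in\Z.
\end{align*}
We use the choices $(s,o)=(1,0),(2,0),(4,0),\ldots,(L,0)$ and $(L,L)$. The resulting sets of pairs $(t,k)\in I_j\times J_j$ partition the near pairs. Indeed, two points of one block lie in opposite halves of exactly one dyadic interval. The two choices with $s=L$ cover the adjacent blocks.

The matrix $[h(t,k)]_{t\in I_j,k\in J_j}$ is a time shift of $\HH_s$. Hence $h(t,k)=F_tG_k$ on $I_j\times J_j$, with width $c_s$. For each choice of $(s,o)$ we use one register $v\in\R^{c_s}$, with
\[
v(t+1)=
\begin{cases}
G_tu(t)&\text{if } t=\min J_j,\\
v(t)+G_tu(t)&\text{for other } t\in J_j,\\
v(t)&\text{if } t\in I_j.
\end{cases}
\]
Its output is $F_tv(t)$ for $t\in I_j$ and zero for $t\in J_j$. Its impulse response equals $h$ on the sets $I_j\times J_j$ and vanishes elsewhere.

\emph{Far pairs.} Write $\Phi((j+1)L,jL)=U_jV_j$, with width $c$, and put $z_j=V_j\xi(jL)$. For $t$ in the $j$th block, the far pairs account for the inputs before time $(j-1)L$. Their contribution to $y(t)$ is
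\begin{equation}
\label{eq:farout}
C(p(t))\Phi(t,jL)U_{j-1}z_{j-1}.
\end{equation}
For $k$ in the $j$th block put $R_k=V_{j+1}\Phi((j+1)L,k+1)B(p(k))$. By \eqref{eq:alpv},
\begin{equation}
\label{eq:farrec}
z_{j+1}=V_{j+1}U_jz_j+\sum_{k=jL}^{(j+1)L-1}R_ku(k).
\end{equation}
We use three registers $\alpha,\beta,\gamma\in\R^c$. At $t=jL$ set
\[
\alpha(t+1)=V_{j+1}U_j\alpha(t)+R_tu(t),\qquad\beta(t+1)=\alpha(t).
\]
At all other times set $\alpha(t+1)=\alpha(t)+R_tu(t)$ and $\beta(t+1)=\beta(t)$. Set $\gamma(t+1)=\beta(t)$ if $t$ is the last point of a block, and $\gamma(t+1)=\gamma(t)$ otherwise.

By \eqref{eq:farrec} and induction, $\alpha(jL)=z_j$. Hence $\beta(t)=z_j$ for $jL<t\le(j+1)L$. Since $L\ge2$, it follows that $\gamma(t)=z_{j-1}$ throughout the $j$th block. So \eqref{eq:farout} can be read from $\gamma(t)$.

\emph{Dimension.} The resulting realization is $2L$-periodic, and its matrices at time $t$ involve only $p(s)$ with $|s-t|<2L$. Its dimension is
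\[
(c_1+c_2+c_4+\cdots+c_L)+c_L+3c.
\]
By \eqref{eq:wpoly} this is at most $(9L-3)r+3(L+1)r=12Lr$, which proves 1). By \eqref{eq:wcont} it is at most $2r(\log_2L+5)+9LD$, which proves 3).

\emph{Time-invariance.} Put $T=2L$. For $i\in\Z/T\Z$ define $\bA^i_t=\sigma^{t-i}\bA_i$, and likewise $\bB^i_t$ and $\bC^i_t$. By periodicity, these do not depend on the representative of $i$. Consider the time-invariant system
\begin{align*}
x^{i+1}(t+1)&=\bA^i_tx^i(t)+\bB^i_tu(t),\qquad i\in\Z/T\Z,\\
y(t)&=\frac1T\sum_i\bC^i_tx^i(t).
\end{align*}
For fixed $a$, the sequence $t\mapsto x^{t+a}(t)$ obeys the system with matrices $\sigma^{-a}\bA_{t+a}$, $\sigma^{-a}\bB_{t+a}$, $\sigma^{-a}\bC_{t+a}$. The impulse response of that system is $\sigma^{-a}h(t+a,k+a)=h(t,k)$. Hence the average over $a$ realizes $f$. The dimension is at most $24L^2r$, which proves 2).

\emph{Stability.} If $\PP$ is compact, all the matrices above are uniformly bounded. With zero input, each register $v$ vanishes after at most $2L$ steps. After two further blocks, $\beta$ and $\gamma$ hold recent values of $\alpha$. Finally, $\alpha$ evolves from block to block by the products
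\begin{multline}
\label{eq:stab}
(V_{j+1}U_j)\cdots(V_{i+1}U_i)\\
=V_{j+1}\Phi((j+1)L,(i+1)L)U_i.
\end{multline}
Their norms are bounded by a constant times $\lambda^{(j-i)L}$. The time-invariant system is a direct sum of $T$ shifted copies of the periodic one, up to a permutation of the states at each time. Hence it is stable with the same rate.
\end{proof}

Next we turn to causal realizations. Here the number of inputs has to enter the bound. For example, $y(t)=p(t)^Tu(t-1)$ with $m=D$ has order one, but a causal realization must store all of $u(t-1)$.

\begin{Theorem}[Causal realizations]
\label{theo:causal}
Let $f$ have $m$ inputs, order $r$ and lag $\ell$. Then $f$ has causal realizations of the following kinds:
\begin{enumerate}
\item $2\ell$-periodic and polynomial, of dimension at most $(2\ell+1)r+4\ell m$;
\item time-invariant and polynomial, of dimension at most $2\ell(2\ell+1)r+4\ell m$;
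\item $2\ell$-periodic and continuous, of dimension at most $2r+2\ell D+4\ell m$.
\end{enumerate}
If $\PP$ is compact and $\Sigma$ is stable with rate $\lambda$, then so are these realizations.
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{theo:causal}]
Let $L=2\ell$ and write $\Phi(t,t-L)=U(t)V(t)$, with width $c$. The factors involve only $p(t-L),\ldots,p(t-1)$. Put
\begin{align*}
z(t)&=V(t)\xi(t-L),\\
w(t)&=\sum_{k=t-L}^{t-1}\Phi(t,k+1)B(p(k))u(k).
\end{align*}
Then
\begin{align}
\xi(t)&=U(t)z(t)+w(t),\label{eq:c1}\\
z(t+L)&=V(t+L)\big(U(t)z(t)+w(t)\big).\label{eq:c2}
\end{align}
In all three cases, the state at time $t$ contains the inputs $u(t-1),\ldots,u(t-2L+1)$.

For 2), the state also contains $z(t),\ldots,z(t-L+1)$. Equation \eqref{eq:c1} gives $\xi(t)$ and hence $y(t)$. Equation \eqref{eq:c2} at time $t+1-L$ gives $z(t+1)$. Both computations use only stored quantities and $p(s)$ with $s\le t$.

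For 1) and 3), we store instead only $z(\tau)$, where $\tau=L\lfloor t/L\rfloor$. Since $\tau-L\ge t-2L+1$, the stored inputs determine $w(\tau)$. Thus \eqref{eq:c1} gives $\xi(\tau)$, and \eqref{eq:alpv} gives $\xi(t)$ and $y(t)$. When $t+1=\tau+L$, we update $z$ by \eqref{eq:c2}.

The dimensions are at most $Lc+2Lm$ and $c+2Lm$ respectively, so the bounds follow from \eqref{eq:wpoly} and \eqref{eq:wcont}. With zero input, the stored inputs vanish after $2L$ steps, and the products $V(t+L)U(t)$ telescope as in \eqref{eq:stab}. This proves stability.
\end{proof}

Equation \eqref{eq:io} cannot be solved for $y(t)$ at the zeros of $Q_0$. By \cite[Theorem 6]{PMT12}, for open $\PP$, a map which satisfies \eqref{eq:io} and whose impulse response is multilinear in the scheduling values is realized by an ALPV. Example \ref{ex:static} shows that the dimension of this ALPV can be exponential in $n$. Lemma \ref{lem:order} and Theorem \ref{theo:causal} give the following alternative.

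\begin{Corollary}[Input-output equations]
Let $\PP$ be open. Suppose that a single-input single-output map is realized by an ALPV and satisfies an equation \eqref{eq:io} of order $n$. Then it has causal realizations which are
\begin{enumerate}
\item periodic and polynomial, with at most $2n^2+5n$ states;
\item time-invariant and polynomial, with at most $4n^3+2n^2+4n$ states;
\item periodic and continuous, with at most $(2D+6)n$ states.
\end{enumerate}
\end{Corollary}

\section{A lower bound for smooth realizations}
\label{sect:lower}
We now show that a factor which grows with the lag cannot be avoided in Theorem \ref{theo:upper}, parts 1) and 2). In this section $p=(1,\theta)$ and $\PP=\{1\}\times[-1,1]^{D-1}$.

\begin{Theorem}[Main lower bound]
\label{theo:lower}
Let $L\ge2$ and $d=2L+1$. Consider either of the cases
\[
\textbf{(a)}\ D=d+1,\ W=L;\qquad\textbf{(b)}\ D=2,\ W=Ld.
\]
There is a map $f$, realized by an ALPV, with $\binom{d}{L}^L$ inputs and as many outputs, with lag $\ell=W$ and order $r=W\binom{2L}{L}^L$, such that the following holds.
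\begin{enumerate}
\item Every dynamic realization of $f$ of class $C^L$ has dimension at least $\frac34\sqrt L\,r$.
\item There is a time-invariant continuous realization of $f$ of dimension at most $3r$.
\end{enumerate}
\end{Theorem}

In case \textbf{(a)} the lower bound is $\frac34\sqrt\ell\,r$. In case \textbf{(b)} there is one scalar parameter, and $\ell\le3L^2$, so the bound exceeds $\frac12\ell^{1/4}r$. Part 1) assumes neither causality nor periodicity.

The proof uses three lemmas. Let $\Lambda^j$ be the $j$th exterior power of $\R^d$, and let $E_i$ be exterior multiplication by the $i$th unit vector, $i=0,\ldots,d-1$. The spaces $\Lambda^L$ and $\Lambda^{L+1}$ have the same dimension $\nu=\binom dL$. Define the $\nu\times\nu$ matrix
\[
K(a)=\sum_{i=0}^{d-1}a_iE_i:\Lambda^L\to\Lambda^{L+1},\qquad a\in\R^d.
\]
For $a\ne0$ it has rank $\binom{2L}{L}$, as one sees by taking $a$ as a basis vector. This is only slightly more than $\nu/2$. However, $K$ becomes invertible when suitable matrices are substituted for the $a_i$; compare \cite{DM}.

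\begin{Lemma}
\label{lem:koszul}
For every permutation $\pi$ of $\{0,\ldots,d-1\}$, the map $\sum_iE_i\otimes E_{\pi(i)}$ from $\Lambda^L\otimes\Lambda^L$ to $\Lambda^{L+1}\otimes\Lambda^{L+1}$ is bijective.
\end{Lemma}

Next we define the matrices which will replace the scheduling values. Fix an isomorphism $J:\Lambda^L\to\Lambda^{L+1}$. On $\mathcal T_1=\Lambda^L\oplus\Lambda^{L+1}$ put
\[
X_i=\begin{bmatrix}0&0\\E_i&0\end{bmatrix},\qquad
Y=\begin{bmatrix}0&0\\J&0\end{bmatrix}.
\]
The product of any two of these matrices is zero. Let $\mathcal T=\mathcal T_1^{\otimes L}$. For $j=0,\ldots,L-1$, let $X_i^{(j)}$ and $Y^{(j)}$ act as $X_i$ and $Y$ on the $j$th factor of $\mathcal T$. Put $Z=\sum_jY^{(j)}$. All these operators commute, and any product of $L+1$ of the $X_i^{(j)}$ is zero.

\begin{Lemma}
\label{lem:sperner}
$\dim\ker Z=\nu^L\binom{L}{\lfloor L/2\rfloor}$.
\end{Lemma}

\begin{Lemma}
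\label{lem:gen}
Let $F$ and $G$ be block matrices whose blocks are operators on $\mathcal T$ commuting with $Z$. Suppose that $F$ has $c$ block columns, $G$ has $c$ block rows, and $Z$ annihilates every block of $FG$. Then $\Rank FG\le c\dim\ker Z$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
\emph{The system.} For $k\in\Z$ and $0\le j<L$, let $a^{k,j}$ list the components of $\theta(s)$ for all $s\in[k,k+W)$ with $s\equiv k+j \pmod L$, in the order of increasing time. In both cases $a^{k,j}$ has $d$ entries. Define
\[
H_k=K(a^{k,0})\otimes\cdots\otimes K(a^{k,L-1}),
\]
and let $f$ be the map $y(t)=H_{t-W}\,u(t-W)$.

Each $\theta(s)$ enters at most one factor of $H_k$, so $H_k$ is affine in each $\theta(s)$. Hence it is the restriction to $\PP$ of a matrix which is multilinear in $p(k),\ldots,p(k+W)$. Only finitely many Markov-parameters of $f$ are non-zero, so $f$ is realized by an ALPV \cite[Theorem 4]{PMT12}.

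All the non-zero blocks of $\HH$ lie in
\[
\HH_W=\operatorname{diag}(H_{-W},\ldots,H_{-1}).
\]
Each $H_k$ has generic rank $\rho=\binom{2L}{L}^L$. Therefore $r=W\rho$ and $\ell=W$.

\emph{Part 1).} Consider a realization of class $C^L$ and dimension $c$. Splitting \eqref{eq:real} at time $0$ gives a factorization
\begin{equation}
\label{eq:cut}
\HH_W=F(\theta)G(\theta)
\end{equation}
of width $c$. Here $F$ and $G$ are $C^L$ functions of finitely many $\theta(s)$.

Write $s=j+Li$ with $0\le j<L$, and make the substitution
\begin{align*}
\theta_q(s)&\mapsto X^{(j)}_q,\quad 0\le q<d,&&\text{in case \textbf{(a)}},\\
\theta(s)&\mapsto X^{(j)}_{i\bmod d}&&\text{in case \textbf{(b)}}.
\end{align*}
For a $C^L$ function $g$, let $g(X)$ be the result of this substitution in the Taylor polynomial of $g$ of degree $L$ at $\theta=0$. The substituted operators commute, and any product of $L+1$ of them vanishes. Hence $g\mapsto g(X)$ respects sums and products. Applying it to each entry of \eqref{eq:cut} gives
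\[
\HH_W(X)=F(X)G(X),
\]
and all the blocks commute with $Z$.

Fix $k$. The entries of $a^{k,j}$ are replaced by $X^{(j')}_0,\ldots,X^{(j')}_{d-1}$ in some order, where $j'=(k+j)\bmod L$. As $j$ varies, $j'$ takes every value once. This has two consequences.

First, every block of $H_k(X)$ is a sum of products which contain one $X^{(j')}_i$ for each $j'$. Since $Y^{(j')}X_i^{(j')}=0$, the operator $Z$ annihilates every block of $\HH_W(X)$.

Second, after reordering the tensor factors, $H_k(X)$ is a Kronecker product of $L$ maps of the form $\sum_iE_i\otimes X_{\pi(i)}$. By Lemma \ref{lem:koszul}, each of these has rank $\nu^2$. Hence $\Rank\HH_W(X)=W\nu^{2L}$.

Lemmas \ref{lem:sperner} and \ref{lem:gen} now yield
\[
c\ \ge\ \frac{W\nu^L}{\binom{L}{\lfloor L/2\rfloor}}
\ =\ r\,\frac{\nu^L/\rho}{\binom{L}{\lfloor L/2\rfloor}}.
\]
We have
\[
\frac{\nu^L}{\rho}=\Big(\frac{2L+1}{L+1}\Big)^L
=2^L\Big(1+\frac1{2L+1}\Big)^{-L}\ge2^Le^{-1/2},
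\]
and $\binom{L}{\lfloor L/2\rfloor}\le2^L\sqrt{2/(\pi L)}$. Thus
\[
c\ge r\sqrt{\pi L/(2e)}\ge\tfrac34\sqrt L\,r.
\]

\emph{Part 2).} The matrix $H_0$ involves $Ld$ scalar variables, and $Ld\le\rho$ for $L\ge2$. By Lemma \ref{lem:cont}, $H_k=F_kG_k$ with continuous factors of width at most $3\rho$, where $F_k=\sigma^kF_0$ and $G_k=\sigma^kG_0$. The delay line
\begin{gather*}
x^1(t+1)=G_tu(t),\quad x^{i+1}(t+1)=x^i(t),\quad 1\le i<W,\\
y(t)=F_{t-W}\,x^W(t),
\end{gather*}
is time-invariant, realizes $f$ and has at most $3W\rho=3r$ states.
\end{proof}

Combining Theorems \ref{theo:upper} and \ref{theo:lower}, we obtain the following summary.

\begin{Corollary}[The price of removing poles]
For $\ell\ge2$, consider all maps of lag $\ell$ which are realized by ALPVs, with any numbers of inputs, outputs and scheduling parameters. Let $\kappa(\ell)$ be the supremum of the ratio between the least dimension of a polynomial dynamic realization and the order. Let $\kappa_{\mathrm{ti}}(\ell)$ be the same supremum for time-invariant polynomial realizations. Then
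\[
\tfrac34\sqrt\ell\le\kappa(\ell)\le48\ell,\qquad
\tfrac34\sqrt\ell\le\kappa_{\mathrm{ti}}(\ell)\le384\ell^2.
\]
The same bounds hold with $C^\infty$ in place of polynomial.
\end{Corollary}

\section{Conclusion}
We have shown that the map of an ALPV always has a polynomial dynamic realization whose dimension exceeds the order by a factor at most polynomial in the lag. For systems with many inputs and outputs, a factor of order $\sqrt\ell$ can be necessary for smooth realizations, even when a constant factor suffices for continuous ones. Our bounds count states only, and they do not limit the complexity of the coefficient functions. It remains open to find the exact growth of $\kappa$ and $\kappa_{\mathrm{ti}}$, and to decide whether single-input single-output systems have polynomial realizations with $O(r)$ states.

\appendix
\section{Technical proofs}

\begin{proof}[Proof of Lemma \ref{lem:order}]
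1) The matrix $\HH$ factors through $\xi(0)$, so $r\le N$. Since $f\ne0$, we have $r\ge1$ and $\ell\ge1$.

Suppose that block row $j$ of $\HH$ is a $\K$-linear combination of the block rows $0,\ldots,j-1$. Applying $\sigma^i$ shows that block row $j+i$ is a combination of the preceding $j$ block rows. This holds on all columns $k<i$, and in particular on $\HH$. Hence the rank of the first $j$ block rows increases strictly with $j$ until it reaches $r$. So the first $r$ block rows span the row space. The same argument with $\sigma^{-1}$ shows that the block columns $-r\le k<0$ span the column space. Thus $\Rank\HH_r=r$.

2) Scaling one $p(s)$ scales certain rows or columns of $\HH_\ell$. So a non-zero $r\times r$ minor is homogeneous in each $p(s)$, and it does not vanish for all signals with values in $\PP$. At a signal where it is non-zero, \eqref{eq:real} factors a matrix of rank $r$ through $x(0)$. This proves the first claim.

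For the second, take a factorization $h(t,k)=F_tG_k$ of $\HH$ over $\K$ of width $r$. For $t\ge1$ and $k<0$ we have $F_tG_k=(\sigma F_{t-1})(\sigma G_{k-1})$. Since $[G_k]_{k<0}$ has full row rank, there is $\bA\in\K^{r\times r}$ with $F_t=(\sigma F_{t-1})\bA$ for all $t\ge1$. Put $\bA_t=\sigma^t\bA$, $\bB_t=\sigma^{t+1}G_{-1}$ and $\bC_t=\sigma^tF_0$. Then \eqref{eq:real} holds for $k=-1$, and by shifting it holds for all $k$.

3) Compare the coefficients of $u(k)$, $k<t-n$, in \eqref{eq:io}. As $\PP$ is open, the resulting identities hold in $\K$. After a shift and division by $Q_0$, they say that row $n$ of $\HH$ is a combination of the rows $0,\ldots,n-1$. By the argument in 1), $r\le n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:long}]
It suffices to consider $\Pi=\Phi(\ell,-\ell)$, since $\Phi(t+L,t)$ has a time shift of $\Pi$ as a factor. Let $\K_0$ be the subfield of $\K$ generated by $p(-\ell),\ldots,p(\ell-1)$.

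Choose an invertible $r\times r$ submatrix $\Delta$ of $\HH_\ell$, with row set $I$ and column set $J$. Since $\HH$ has rank $r$,
\begin{equation}
\label{eq:skel}
\HH=\HH_{\bullet,J}\,\Delta^{-1}\,\HH_{I,\bullet}.
\end{equation}
For $t\ge\ell$ and $k<-\ell$ put
\[
O_t=C(p(t))\Phi(t,\ell),\qquad R_k=\Phi(-\ell,k+1)B(p(k)).
\]
Then $h(t,k)=O_t\Pi R_k$. Block row $t$ of $\HH_{\bullet,J}$ has the form $O_tM_1$, and block column $k$ of $\HH_{I,\bullet}$ has the form $M_2R_k$. Here $M_1\in\K_0^{N\times r}$ and $M_2\in\K_0^{r\times N}$ do not depend on $t$ or $k$. Hence \eqref{eq:skel} gives
\[
O_t\,\Xi\,R_k=0,\qquad\text{where }\Xi=\Pi-M_1\Delta^{-1}M_2.
\]
The three factors involve disjoint sets of variables. Comparing coefficients in the variables of $O_t$ and $R_k$, we get
\[
C_{q_0}A_{q_1}\cdots A_{q_i}\;\Xi\;A_{q'_j}\cdots A_{q'_1}B_{q'_0}=0
\]
for all $i,j\ge0$ and all indices. Since $\Sigma$ is minimal, $\Xi=0$. Thus $\Pi=M_1\Delta^{-1}M_2$ has rank at most $r$.
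\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
We may assume that the matrix $M(x)$ has rank exactly $\rho\ge1$. Choose a $\rho\times\rho$ submatrix $\Delta(x)$ and a real point $a$ such that $\Delta(a)$ is invertible. As in \eqref{eq:skel}, $M=FG$ with $F=M_{\bullet,J}\Delta^{-1}$ and $G=M_{I,\bullet}$. Expand $F$ and $G$ as power series in $x-a$, and let $F_i$ and $G_i$ be their homogeneous parts of degree $i$. Since $M$ has degree at most $\delta$,
\[
M=\sum_{i+j\le\delta}F_iG_j=\sum_{i=0}^{\delta}F_i\,(G_0+\cdots+G_{\delta-i}).
\]
Each of the $\delta+1$ summands is a polynomial product of width $\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cont}]
We use the following case of \cite[Theorem 3.2]{RT}. Let $X$ be a locally compact Hausdorff space of finite covering dimension. Let $\mathcal E$ and $\mathcal F$ be countably generated Hilbert $C_0(X)$-modules whose fibres satisfy
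\[
\dim\mathcal F_x\ge\dim\mathcal E_x+\tfrac12(\dim X-1)\qquad\text{for all }x\in X.
\]
Then there is a module map $\mathcal E\to\mathcal F$ which preserves inner products.

After multiplying the given matrix $M$ by a positive continuous function, we may assume that it vanishes at infinity. Put $|M|=(M^TM)^{1/2}$. Let $\mathcal E$ be the complex Hilbert $C_0(\R^d)$-module generated by the columns of $|M|^{1/2}$. Its fibres have dimension at most $\rho$. Take $\mathcal F=C_0(\R^d,\mathbb C^c)$ with $c=\rho+\lfloor d/2\rfloor$. The images of the generators form a continuous complex matrix $V$ with $c$ rows and $V^*V=|M|$.

For $\varepsilon>0$ put $U_\varepsilon=M(|M|+\varepsilon I)^{-1}V^*$. Since $\|MS\|=\||M|S\|$ and $\|SV^*\|=\|S|M|^{1/2}\|$ for every matrix $S$,
\[
\|U_\varepsilon-U_\eta\|\le\sup_{s\ge0}
\Big|\frac{s^{3/2}}{s+\varepsilon}-\frac{s^{3/2}}{s+\eta}\Big|
\le\frac{\sqrt\varepsilon+\sqrt\eta}{2}.
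\]
Hence $U_\varepsilon$ converges uniformly to a continuous $U$ as $\varepsilon\to0$. Moreover $\|U_\varepsilon V-M\|\le\varepsilon$, so $M=UV$. Taking real parts gives
\[
M=\operatorname{Re}U\operatorname{Re}V-\operatorname{Im}U\operatorname{Im}V,
\]
which has width $2c\le2\rho+d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:koszul}]
A permutation of the basis of $\R^d$ acts invertibly on each $\Lambda^j$ and permutes the $E_i$. So we may assume that $\pi$ is the identity.

Regard the $E_i$ as operators on the whole exterior algebra, with its standard inner product. Then $E_i^TE_j+E_jE_i^T=\delta_{ij}I$. Put $P_i=E_iE_i^T$ and $\Gamma=\sum_iE_i\otimes E_i$. In $\Gamma^T\Gamma-\Gamma\Gamma^T$ the terms with $i\ne j$ cancel, which leaves
\begin{align*}
\Gamma^T\Gamma-\Gamma\Gamma^T
&=\sum_i\big((I-P_i)\otimes(I-P_i)-P_i\otimes P_i\big)\\
&=\sum_i\big(I-P_i\otimes I-I\otimes P_i\big).
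\end{align*}
The operator $\sum_iP_i$ acts on $\Lambda^L$ as multiplication by $L$. Hence the right-hand side equals $(d-2L)I=I$ on $\Lambda^L\otimes\Lambda^L$. So $\Gamma^T\Gamma$ is positive definite there, and $\Gamma$ is injective. The source and the target both have dimension $\nu^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sperner}]
The operator $Y$ is a direct sum of $\nu$ nilpotent Jordan blocks of size two. Hence $Z$ is a direct sum of $\nu^L$ copies of the following operator $S$. It acts on the space whose basis consists of the subsets of $\{0,\ldots,L-1\}$, and it sends a set to the sum of its supersets with one more element.

Call the span of the sets of size $j$ level $j$. On this level $S^TS-SS^T=(L-2j)I$. Hence $S$ is injective on level $j$ if $j<L/2$, and it maps level $j-1$ onto level $j$ if $j>L/2$. Therefore the cokernel of $S$ has dimension
\[
\sum_{0\le j\le L/2}\Big(\binom Lj-\binom L{j-1}\Big)=\binom{L}{\lfloor L/2\rfloor}.
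\]
The kernel of $S$ has the same dimension.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gen}]
Let $Z$ act diagonally on direct sums of copies of $\mathcal T$, and let $\mathcal V\subseteq\mathcal T^c$ be the image of $G$. Since $Z$ commutes with the blocks of $G$, we have $Z\mathcal V\subseteq\mathcal V$. Since $FZG=ZFG=0$, the map $F$ vanishes on $Z\mathcal V$. Therefore
\begin{align*}
\Rank FG&=\dim F\mathcal V\le\dim\mathcal V-\dim Z\mathcal V\\
&=\dim\ker(Z|_{\mathcal V})\le c\dim\ker Z.
\end{align*}
\end{proof}

\end{document}
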